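# How Much Marginalization is Enough? Sharp Rank Thresholds for Removing Bad VAE Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

When a variational autoencoder (VAE) is applied to sparse regression with $d$ measurements and $\kappa$ dictionary atoms, a full encoder covariance can eliminate every bad local minimum, while a diagonal covariance cannot. We determine where the transition occurs for diagonal-plus-rank-$k$ covariances. If the true coefficients have well-separated scales, then rank $k=d$ removes all bad local minima, however large $\kappa$ may be. This is sharp. For every dictionary in general position with positively correlated atoms and every $k<d$, each basis that misses a true atom supports a bad local minimum. The same holds for almost every dictionary when $k\le d-\sqrt{2d}$. We then drop scale separation and consider generic data with $n<d$ responses. At small decoder variance, rank $nd-\binom n2$ yields exactly the local minima of the full-covariance model, and every smaller rank can introduce new ones.

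## 1. Introduction

The VAE (Kingma & Welling, 2014; Rezende et al., 2014) differs from a deterministic autoencoder in that its reconstruction loss is averaged over an approximate posterior. Wipf (2023) proved that this marginalization can smooth away all bad local minima of a sparse recovery problem. His guarantee uses a full $\kappa\times\kappa$ encoder covariance, and he showed that it is lost when the covariance is diagonal.

Full covariances are expensive for heavily overcomplete dictionaries. A standard compromise is a diagonal matrix plus a term of rank $k$, which raises the question of *how much rank the smoothing effect needs*. Approximation quality suggests two very different answers. At a solution with $r$ active atoms, rank $r-1$ represents the posterior exactly. At a point where all atoms are active, an exact representation can require rank $\kappa-1$. In general neither number is the right one. Our contributions are as follows:

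- Under scale separation, we prove that rank $d$ suffices for every local minimum to be global and to recover the true support.
- We prove that rank $d-1$ can leave a bad local minimum on every wrong basis, just as a diagonal covariance does.
- Without scale separation, we show that $nd-\binom n2$ is the exact worst-case rank needed to reproduce the local minima of the full model on generic data with $n<d$ responses.

## 2. Related Work

**Analysis of VAE Local Minima:** With an unstructured affine decoder, diagonal covariances create no bad local minima (Dai et al., 2018; Lucas et al., 2019). The closest work to ours is Wipf (2023), who treats the two endpoints of our family for the dictionary-based decoder. Zheng et al. (2023) compare these endpoints empirically in deeper models.

**Structured Variational Families:** Diagonal-plus-low-rank Gaussian posteriors are developed by Ong et al. (2018), among others. Restricted posteriors are known to bias parameter learning (Turner & Sahani, 2011). Harvey et al. (2026) study this bias for low-rank families in Bayesian linear regression with two scalar hyperparameters. We are not aware of an earlier rank threshold for the local minima that arise when each atom has its own learned scale.

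**Sparse Bayesian Learning:** Optimizing away a full-covariance encoder gives the sparse Bayesian learning cost (Tipping, 2001; Wipf & Rao, 2007). The scale-separation condition goes back at least to Wipf et al. (2011). Concavity along directions that preserve the data fit was used to bound the number of active atoms by $d$ for one response (Wipf & Rao, 2004), and by $nd$ in general (Zhang & Rao, 2011). We use that idea too. The new difficulty is to control the curvature of the variational gap.

**Factor Analysis and Low-Rank Optimization:** Our negative results draw on the dimension count of Ledermann (1937). They also build on Reiersøl's theorem that an $m\times m$ covariance with entrywise positive inverse needs $m-1$ factors (see Ning et al., 2015). The principle that rank-deficient local minimizers solve the unrestricted convex problem is familiar from Burer & Monteiro (2005). Our eigenvalue-ordering argument follows the stability analysis of Tipping & Bishop (1999).

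## 3. Sparse VAEs with Rank-Limited Encoders

Let $X\in\mathbb R^{d\times n}$ be the data, and let $\Phi\in\mathbb R^{d\times\kappa}$ be a dictionary with nonzero atoms $\phi_j$, where $\kappa>d\ge2$. We say $\Phi$ is in *general position* if any $d$ atoms are linearly independent.

Following Wipf (2023), the prior is $\mathcal N(0,I)$, the decoder is $\mathcal N(Az,\gamma I)$ with $A=\Phi\,\mathrm{diag}[w]$, and the encoder is $\mathcal N(W_zx,\Sigma)$. The variance $\gamma>0$ is held fixed. Since $w$ absorbs column scalings, we may assume $\|\phi_j\|=1$. We restrict $\Sigma$ to

$$\mathcal F_k=\{D+VV^\top\succ0:\ D\succeq0\text{ diagonal},\ V\in\mathbb R^{\kappa\times k}\}.$$

Thus $k=0$ gives the diagonal model and any $k\ge\kappa$ gives the *full model*. Define

$$Y=X/\sqrt n,\quad t_j=w_j^2,\quad T=\mathrm{diag}[t],\quad \Omega=\gamma I+\Phi T\Phi^\top,\quad P=I+A^\top A/\gamma .$$

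With $\|\cdot\|$ denoting the Euclidean or Frobenius norm, the VAE energy per sample is

$$\mathcal L_k(w,W_z,\Sigma)=\tfrac1\gamma\|Y-AW_zY\|^2+\|W_zY\|^2+d\log\gamma+\mathrm{tr}[P\Sigma]-\log|\Sigma|.$$

Completing the square gives

$$\mathcal L_k=\kappa+L_\gamma(t)+g(P,\Sigma)+\|P^{1/2}(W_z-A^\top\Omega^{-1})Y\|^2,\tag{1}$$

where

$$L_\gamma(t)=\mathrm{tr}[Y^\top\Omega^{-1}Y]+\log|\Omega|,\qquad g(P,\Sigma)=\mathrm{tr}[P\Sigma-I]-\log|P\Sigma|.$$

The *gap* $g\ge0$ vanishes only at the exact posterior covariance $\Sigma=P^{-1}$. The last term of (1) vanishes at every local minimum. The function $L_0$ is defined wherever $\Phi T\Phi^\top\succ0$.

**Definition 3.1.** A *local minimum* of $\mathcal L_k$ is a local minimizer in $(w,W_z,\Sigma)$ subject to $\Sigma\in\mathcal F_k$. Its *active set* is $S=\{j:w_j\ne0\}$.

## 4. New Rank Thresholds

All proofs appear in the appendices.

### 4.1. Rank $d$ Removes All Bad Local Minima

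We call $X=\Phi U_0$ *$\nu$-separated* if $U_0$ has row support $S_0$ of size $1\le r<d$, and the nonzero row norms $\sigma_1\ge\dots\ge\sigma_r$ of $U_0/\sqrt n$ satisfy $\sigma_{i+1}\le\nu\sigma_i$.

**Theorem 4.1.** *For every $\Phi$ in general position there is a $\nu>0$ with the following property. If $X=\Phi U_0$ is $\nu$-separated, $\gamma\le\nu^2\sigma_r^2$, and $k\ge d$, then:*

*(i) every local minimum of $\mathcal L_k$ is a global minimum, both of $\mathcal L_k$ and of the full model;*

*(ii) all local minima share the same $t$, have active set $S_0$, and satisfy $\Sigma=P^{-1}$;*

*(iii) at these minima, $\mathrm{diag}[w]W_zX\to U_0$ as $\gamma\to0$.*

**Interpretation of Theorem 4.1:** Taking $k=\kappa$ gives a version of the guarantee of Wipf (2023) at positive $\gamma$. Taking $k=d$ gives the same conclusion with $O(\kappa d)$ covariance parameters instead of $O(\kappa^2)$, for any number of responses. Such an encoder may be inexact over much of parameter space, but it is never inexact at a local minimum.

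### 4.2. Smaller Ranks Leave Combinatorially Many

**Theorem 4.2.** *Let $\Phi$ be in general position, and assume one of the following:*

*(a) $k\le d-1$, and $\phi_i^\top\phi_j>0$ for all $i,j$;*

*(b) $k\le d-\sqrt{2d}$, and $\Phi$ lies outside a fixed Lebesgue-null set.*

*Let $B$ be any set of $d$ indices for which $\Phi_B^{-1}X$ has no zero row. Then for all sufficiently small $\gamma$, $\mathcal L_k$ has a local minimum with active set $B$. Its encoder is globally optimal for its decoder, and its energy stays bounded as $\gamma\to0$.*

*For $\nu$-separated data with $\nu=\nu(\Phi)$ small enough, this applies to all $\binom\kappa d-\binom{\kappa-r}{d-r}$ sets $B\not\supseteq S_0$, whereas $\min\mathcal L_k\le(d-r)\log\gamma+O(1)\to-\infty$.*

To see the mechanism, suppose we try to activate an atom $j\notin B$. The encoder must offset the new noise by correlating $z_j$ with the active coefficients along $\Phi_B^{-1}\phi_j$. But its $k$ factors are already committed to correlations within $B$, and their span misses this direction. Activation therefore costs order $t_j/\gamma$ in the gap and gains only $O(t_j)$ in likelihood.

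### 4.3. Extension Beyond Scale Separation

For general data the full model can itself have bad local minima, so we ask when limiting the rank adds no others. Let $1\le n<d$ and put

$$N=nd-\tbinom n2 .$$

**Definition 4.3.** The pair $(\Phi,X)$ is *nondegenerate* if:

1. $\Phi$ is in general position, and any $N+1$ or fewer of the matrices $\phi_j\phi_j^\top$ are linearly independent.
2. Whenever $\Phi T\Phi^\top\succ0$, and $L_0$ restricted to the support of $t\ge0$ has zero gradient and positive semidefinite Hessian at $t$, we have $\partial L_0/\partial t_j\ne0$ for every $j$ off that support.

**Theorem 4.4.** *Almost every $(\Phi,X)$ is nondegenerate. For each nondegenerate pair, all sufficiently small $\gamma$, and all $k\ge N$, the local minima of $\mathcal L_k$ are exactly those of the full model.*

**Theorem 4.5.** *Let $k<N$ and $\kappa>\max\{d,k+1\}$. There is a nonempty open set of pairs $(\Phi,X)$ for each of which, at all sufficiently small $\gamma$, $\mathcal L_k$ has a local minimum whose decoder does not occur at any local minimum of the full model.*

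So one response requires rank $d$ in the worst case, and two require $2d-1$. Under scale separation, any number of responses costs no more than one.

### 4.4. Additional Perspectives

**Optimizing over the Factors:** In practice one optimizes over $(D,V)$. Our negative results carry over by continuity. The conclusions of Theorems 4.1 and 4.4 apply to every local minimum in these coordinates at which $V$ vanishes on the inactive rows (Remark A.4). This proviso prevents factors from being spent on the variances of inactive coordinates. At a local minimum, that variance can be moved into $D$ without changing $\Sigma$.

**Scope:** We do not analyze training dynamics or the sizes of basins, and the constant $\nu$ is not explicit. For generic dictionaries with correlations of mixed sign, the ranks between $d-\sqrt{2d}$ and $d$ remain unresolved.

## 5. Conclusion

The smoothing effect of VAE marginalization survives a substantial restriction of the encoder covariance. Under scale separation, the rank needed to guarantee it is the number of measurements, independently of the dictionary size. An encoder that represents the optimal posterior perfectly may still have a bad local minimum on every wrong basis. Tightness of the variational bound at the desired solution is therefore not a sufficient criterion for choosing the rank.

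## A. Necessary Conditions at Local Minima

Write $Z=\Omega^{-1}Y$, $a_j=\phi_j^\top\Omega^{-1}\phi_j$ and $b_j=\|Z^\top\phi_j\|^2$. Then $\partial L_\gamma/\partial t_j=a_j-b_j$ and $(P^{-1})_{jj}=1-t_ja_j$. The second derivative of $L_\gamma$ in a direction $\delta$ is

$$Q(\delta)=2\,\mathrm{tr}[Z^\top\Xi\,\Omega^{-1}\Xi Z]-\mathrm{tr}[(\Omega^{-1}\Xi)^2],\qquad \Xi=\textstyle\sum_j\delta_j\phi_j\phi_j^\top .\tag{2}$$

We use $g$ and $\mathcal F_k$ in any dimension, and write $D_j$ for $D_{jj}$.

### A.1. Encoder Optimality

**Lemma A.1.** *Let $P\succ0$ be arbitrary, let $\Sigma=D+VV^\top$ locally minimize $g(P,\cdot)$ on $\mathcal F_k$, and put $R=P-\Sigma^{-1}$.*

*(i) $RV=0$, $R_{jj}\ge0$, and $D_jR_{jj}=0$. If $\mathrm{rank}\,V<k$, then $R=0$.*

*(ii) Let $\mathcal V=\mathrm{range}\,V$, and let $\mathcal V^\perp$ be its complement in the $P$-inner product. Both spaces are invariant under $DP$. The operator $\Sigma P$ equals $I$ on $\mathcal V$ and $DP$ on $\mathcal V^\perp$. Every eigenvalue of $DP$ on $\mathcal V$ is at most every eigenvalue on $\mathcal V^\perp$.*

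**Proof:** The gradient of $g$ in $\Sigma$ is $R$, which gives the three first-order conditions. If $\mathrm{rank}\,V<k$, we may add any small $vv^\top$, so $R\succeq0$. Then $\mathrm{tr}[R\Sigma]=0$ forces $R=0$.

For (ii), $RV=0$ gives $\Sigma PV=V$, that is, $DPV=V(I-V^\top PV)$. Since $DP$ is $P$-self-adjoint, everything but the ordering follows.

Rotate $V$ so that its columns are $P$-orthogonal. A nonzero column $v$ is then an eigenvector of $DP$ with eigenvalue $\mu=1-v^\top Pv$. Let $y\in\mathcal V^\perp$ be a $P$-unit eigenvector with eigenvalue $p$. Then $p>0$ and $\Sigma^{-1}y=Py/p$. Replacing $v$ by $v+\epsilon y$ changes $g$ by

$$\epsilon^2\big(y^\top Ry+y^\top\Sigma^{-1}y\cdot v^\top\Sigma^{-1}v\big)+O(\epsilon^3)=\epsilon^2(1-\mu/p)+O(\epsilon^3).$$

Hence $\mu\le p$. ∎

### A.2. Curvature of the Variational Gap

The next lemma is our main tool.

**Lemma A.2.** *At a local minimum of $\mathcal L_k$, take any factorization $\Sigma=D+VV^\top$, and put $\Delta=\Sigma-P^{-1}$ and $\eta_j=-\Delta_{jj}$. For every $j$,*

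$$\textstyle\sum_i\Delta_{ij}^2\le\eta_j\le1-D_j,\qquad D_j\le\frac{\gamma}{t_j+\gamma},\qquad \eta_j=t_j(b_j-a_j),\qquad b_j\le\frac1{t_j+\gamma}.\tag{3}$$

*For $\delta$ supported on $S$, set $\tau_j=\delta_j/t_j$ on $S$ and $\tau_j=0$ elsewhere. Then*

$$Q(\delta)\ \ge\ 2\sum_j(1-D_j)\eta_j\tau_j^2-\sum_{i,j}\Delta_{ij}^2\tau_i\tau_j\ \ge\ \sum_j(1-2D_j)\eta_j\tau_j^2.\tag{4}$$

**Proof:** Lemma A.1 gives $P\Delta=R\Sigma=RD$, and hence

$$DRD=\Sigma R\Sigma=\Delta+\Delta P\Delta.\tag{5}$$

The left side has zero diagonal and $P\succeq I$, so $\eta_j=(\Delta P\Delta)_{jj}\ge\sum_i\Delta_{ij}^2$. Also $\eta_j=(P^{-1})_{jj}-\Sigma_{jj}\le1-D_j$. If $D_j>0$, then $1+t_j/\gamma=P_{jj}=(\Sigma^{-1})_{jj}\le1/D_j$. This proves the first two parts of (3).

Now let $\tau$ be any diagonal matrix, and move $t_j$ to $t_j(1+\epsilon\tau_j)$. The precision becomes $(I+\epsilon\tau)^{1/2}P_\epsilon(I+\epsilon\tau)^{1/2}$, where $P_\epsilon=P-\epsilon\tau+\epsilon^2\tau^2+O(\epsilon^3)$. We pair it with the feasible covariance $(I+\epsilon\tau)^{-1/2}\Sigma_\epsilon(I+\epsilon\tau)^{-1/2}$, where

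$$\Sigma_\epsilon=D+\epsilon D\tau D+(V+\epsilon\dot V)(V+\epsilon\dot V)^\top,\qquad \dot V=D\tau V+\tfrac12VV^\top\tau V+F,\qquad F=-\Delta\tau V.$$

Expanding gives $\Sigma_\epsilon=\Sigma+\epsilon(\Sigma\tau\Sigma+FV^\top+VF^\top)+\epsilon^2\dot V\dot V^\top$. The gap along this path is $g(P_\epsilon,\Sigma_\epsilon)$. Its first-order coefficient is $\sum_j\eta_j\tau_j$, so stationarity gives $\eta_j=t_j(b_j-a_j)$. Its second-order coefficient is

$$\mathrm{tr}[\tau^2\Delta]+\tfrac12\mathrm{tr}[(P^{-1}\tau)^2]-\tfrac12\mathrm{tr}[(\Sigma\tau)^2]+\mathrm{tr}[\dot V^\top R\dot V]+\tfrac12\mathrm{tr}\big[(\Sigma^{-1}(FV^\top+VF^\top))^2\big].\tag{6}$$

We have $V^\top\Sigma^{-1}F=V^\top PF=-V^\top RD\tau V=0$ and $V^\top\Sigma^{-1}V\preceq I$. The last term of (6) is therefore at most $\mathrm{tr}[F^\top\Sigma^{-1}F]$. Since $RV=0$, the last two terms total at most

$$\mathrm{tr}\big[V^\top\tau\{(D-\Delta)R(D-\Delta)+\Delta\Sigma^{-1}\Delta\}\tau V\big].$$

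By $RD=P\Delta$ and (5), the matrix in braces equals $DRD-\Delta P\Delta=\Delta$. Substituting $VV^\top=\Sigma-D$ and $P^{-1}=\Sigma-\Delta$, we find that (6) is at most

$$\tfrac12\mathrm{tr}[(\Delta\tau)^2]-\textstyle\sum_j(1-D_j)\eta_j\tau_j^2.$$

Local minimality gives the first inequality in (4). The second follows from $2\tau_i\tau_j\le\tau_i^2+\tau_j^2$ and (3).

It remains to bound $b_j$. Since $R_{jj}\ge0$, we have $\Sigma_{jj}\ge1/(\Sigma^{-1})_{jj}\ge1/P_{jj}$. Hence $t_jb_j=1-\Sigma_{jj}\le t_j/(t_j+\gamma)$, which settles active $j$. For inactive $j$, we have $\eta_j=0$ and so $\Sigma e_j=e_j$. Increasing $t_j$ with $\Sigma$ fixed then changes $L_\gamma+g$ at the rate $1/\gamma-b_j$, which must be nonnegative. ∎

In particular, $b_j\ge a_j$ on $S$, and $\Sigma=\Sigma_{SS}\oplus I$.

**Lemma A.3.** *If a local minimum has $|S|\le k$, then $\Sigma=P^{-1}$, $b_j=a_j$ on $S$, and $b_j\le a_j$ off $S$. If the last inequalities are all strict, it is a local minimum of the full model.*

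**Proof:** Every positive definite matrix of size at most $k+1$ lies in $\mathcal F_k$, as we see by subtracting its least eigenvalue times $I$. The segment from $\Sigma$ to $P^{-1}$ is thus feasible, and strict convexity gives $\Sigma=P^{-1}$.

For the same reason, the exact posterior stays feasible as $t$ varies on $S\cup\{j\}$. So $t$ locally minimizes $L_\gamma$ on each such face, which gives the stated conditions. If all derivatives off $S$ are positive, then $L_\gamma(t')\ge L_\gamma(t'_S,0)\ge L_\gamma(t)$ for all $t'\ge0$ near $t$. ∎

**Remark A.4.** Lemmas A.1 and A.2 use only small changes of $(D,V)$. Lemma A.3 also holds in these coordinates when $V$ vanishes off $S$. Indeed, either $\mathrm{rank}\,V<k$ or $V_S$ has full row rank, and in both cases $R=0$. Write $V_S=(\Sigma_{SS}-D_S)^{1/2}O$ with $OO^\top=I$. Shrinking $D_S$ slightly at fixed $\Sigma$ gives another local minimum, now with $\Sigma_{SS}-D_S\succ0$. A nearby exact posterior $\Sigma'$ on $S\cup\{j\}$ then has the nearby factors $V'_S=(\Sigma'_{SS}-D_S)^{1/2}O$ and $V'_j=\Sigma'_{jS}(\Sigma'_{SS}-D_S)^{-1/2}O$, with $D'_j=\Sigma'_{jj}-\|V'_j\|^2$.

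### A.3. Sequences of Local Minima

Fix $\Phi$ in general position. Consider a sequence of problems $(Y,\gamma)$, with $Y$ of fixed size, and a local minimum of each. Replacing $(Y,\gamma,t)$ by $(Y/\sqrt\lambda,\gamma/\lambda,t/\lambda)$ changes $L_\gamma+g$ only by a constant. We use this to *normalize* so that $\lambda_{\min}[\Omega]=1$.

Pass to a subsequence on which $S$ is constant, $\gamma\to\bar\gamma$, and $t_j\to\bar t_j\in[0,\infty]$. The set $J=\{j:\bar t_j=\infty\}$ has fewer than $d$ elements. Let $\Pi$ be the orthogonal projector onto $(\mathrm{range}\,\Phi_J)^\perp$, and put

$$\Omega'=\gamma I+\textstyle\sum_{j\notin J}t_j\phi_j\phi_j^\top\ \to\ \bar\Omega,\qquad H=(\Pi\bar\Omega\Pi)^\dagger .$$

Since $\Pi\Omega=\Pi\Omega'$, we have $\Pi\bar\Omega\Pi\succeq\Pi$.

**Lemma A.5.** *Along a further subsequence:*

*(i) $\Pi Y$ converges to some $\bar Y$, $\Omega^{-1}\to H$, and $Z\to H\bar Y$.*

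*(ii) $t_ja_j\to1$ on $J$, and $a_j$ has a positive limit off $J$.*

*(iii) If $\bar Y=0$, then $S=J$ and eventually $b_j<a_j$ off $J$.*

*(iv) Suppose $Y=\Phi U$, where the rows of $U$ off $J$ are bounded. Then $U-T\Phi^\top Z$ is bounded, and the row norms of $U$ on $J$ tend to infinity.*

**Proof:** (i) By (3), $t_jb_j\le1$ and $\gamma\|\Phi^\top Z\|^2\le\kappa$. Hence $\mathrm{tr}[Z^\top\Omega Z]=\sum_jt_jb_j+\gamma\|Z\|^2$ is bounded. It follows that $Z$ is bounded and $\Phi_J^\top Z\to0$. A subsequential limit $\bar Z$ satisfies $\bar Z=\Pi\bar Z$ and $\Pi Y=\Pi\Omega'Z\to\Pi\bar\Omega\bar Z$. Thus $\bar Z=H\bar Y$. The same argument with $I$ in place of $Y$, using $\mathrm{tr}[\Omega^{-1}]\le d$, gives $\Omega^{-1}\to H$.

(ii) Off $J$, general position gives $\phi_j^\top H\phi_j>0$. For $j\in J$, choose $v$ with $v^\top\phi_j=1$ and orthogonal to the other atoms in $J$. By Cauchy–Schwarz, $1\ge t_ja_j\ge t_j/(v^\top\Omega v)\to1$.

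(iii) Here $b_j\to0$, whereas $b_j\ge a_j$ on $S$. Apply (ii).

(iv) The $j$-th row of $\widehat U=T\Phi^\top Z$ has squared norm $t_j^2b_j$. This is bounded off $J$, and on $J$ it is at least $t_j^2a_j\to\infty$. Finally, $\Phi(U-\widehat U)=\gamma Z$ is bounded and $\Phi_J$ has independent columns. ∎

## B. Proof of Theorem 4.1

Put $U=U_0/\sqrt n$, and label $S_0=\{1,\dots,r\}$ by decreasing row norm. Only $UU^\top$ enters $L_\gamma+g$, so we may assume that $U$ has $d$ columns. We first claim that, for small $\nu$, every local minimum satisfies

$$S=S_0\quad\text{and}\quad|t_j/\sigma_j^2-1|<\tfrac12\ \text{ for } j\in S_0.\tag{7}$$

If not, take counterexamples with $\nu\to0$ and a common ordered support. Normalize them as in Section A.3.

### B.1. Every True Atom Lies in $J$

Suppose otherwise, and let $s\le r$ be the least index outside $J$. By scale separation, $\Pi Y=\sigma_s(\Pi\phi_s\xi^\top+o(1))$ for a unit vector $\xi$. Since $\Pi\phi_s\neq0$, Lemma A.5(i) shows that $\sigma_s$ is bounded. Consequently $\gamma\to0$, and Lemma A.5(iv) gives $J=\{1,\dots,s-1\}$. Thus $q=d-|J|\ge2$.

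Along a subsequence, $\sigma_s\to\bar\sigma$, $\xi\to\bar\xi$, and

$$Z\to y\bar\xi^\top,\qquad y=\bar\sigma H\phi_s .$$

For active $j\notin J$, the inequality $b_j\ge a_j$ implies $\phi_j^\top y\ne0$. Since $\bar\gamma=0$ and $\Pi\bar\Omega\Pi$ has rank $q$, we can choose a set $B$ of $q$ indices outside $J$ with $\bar t_j>0$.

*We show that $S=J\cup B$.* Suppose $l$ is another active index. The vectors $\Pi\phi_j$, $j\in B$, form a basis of $\mathrm{range}\,\Pi$. We can therefore fix $\delta$ supported on $B\cup\{l\}$ with $\delta_l=1$ and

$$\Pi\Xi y=\textstyle\sum_j\delta_j(\phi_j^\top y)\Pi\phi_j=0.$$

By general position, all $q\ge2$ coordinates of $\Pi\phi_l$ in this basis are nonzero. So $\Pi\Xi\Pi$ has nonzero off-diagonal coefficients in this basis, and (2) gives

$$Q(\delta)\to-\mathrm{tr}[(H\Xi)^2]<0.$$

We now contradict (4). If $\bar t_l>0$, then $D_j\to0$ on $B\cup\{l\}$, so eventually $Q(\delta)\ge0$. If $\bar t_l=0$, consider the middle expression in (4). The terms with all indices in $B$ eventually have a nonnegative sum, for the same reason. By (3), the remaining terms satisfy

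$$2(1-D_l)\eta_l\tau_l^2-\eta_l^2\tau_l^2-2\tau_l\sum_{i\in B}\Delta_{il}^2\tau_i\ \ge\ \eta_l\tau_l\Big(\frac1{t_l+\gamma}-2\max_{i\in B}|\tau_i|\Big).$$

This is eventually nonnegative, since $t_l+\gamma\to0$ while $\tau$ is bounded on $B$. Either case is a contradiction.

Hence $|S|=d\le k$, and Lemma A.3 applies. Let $\bar a=\phi_s^\top H\phi_s>0$. Summing $t_ja_j=t_jb_j$ over $B$ and taking limits gives

$$q=\mathrm{tr}[H\bar\Omega]=y^\top\bar\Omega y=\bar\sigma^2\bar a.$$

But then $b_s\to\bar\sigma^2\bar a^2=q\bar a>\bar a$, which contradicts $b_s\le a_s$.

### B.2. Combining Pieces

We now know that $S_0\subseteq J$, so $\bar Y=0$. Lemma A.5(iii) and (iv) give $S=J=S_0$ and $t_j^2b_j/\sigma_j^2\to1$ on $S_0$. By Lemmas A.3 and A.5(ii), $t_jb_j=t_ja_j\to1$. Thus $t_j/\sigma_j^2\to1$, which proves (7).

On the face $S_0$, put $\theta_j=t_j/\sigma_j^2$. Up to a constant,

$$L_\gamma=\mathrm{tr}\big[\Gamma(\mathrm{diag}[\theta]+E)^{-1}\big]+\log\big|\mathrm{diag}[\theta]+E\big|.$$

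Here $\Gamma$ is the Gram matrix of the normalized nonzero rows of $U$, and

$$E=\gamma\,\mathrm{diag}[\sigma]^{-1}(\Phi_{S_0}^\top\Phi_{S_0})^{-1}\mathrm{diag}[\sigma]^{-1}=O(\nu^2).$$

At $E=0$ the function is $\sum_j(1/\theta_j+\log\theta_j)$, whose Hessian is positive definite on $[\frac12,\frac32]^r$. The entries of $\Gamma$ are bounded by one, so $L_\gamma$ is strictly convex on this cube for all small $\nu$. By (7) and Lemma A.3, all local minima for all $k\ge d$ have the same $t$ and zero gap.

The full model has a global minimum because $L_\gamma$ is coercive, and that minimum must have this same $t$. This proves (i) and (ii). For (iii), the nonzero rows of $\mathrm{diag}[w]W_zX$ are

$$T_{S_0}\big(T_{S_0}+\gamma(\Phi_{S_0}^\top\Phi_{S_0})^{-1}\big)^{-1}(U_0)_{S_0},$$

and these converge to $(U_0)_{S_0}$ by (7). ∎

## C. Proof of Theorem 4.2

### C.1. A Criterion for Trapping

Let $h_k(P)=\min_{\Sigma\in\mathcal F_k}g(P,\Sigma)$. The set $\mathcal F_k$ is closed in the positive definite cone, and the sublevel sets of $g$ are compact, locally uniformly in $P$. So the minimum is attained and $h_k$ is continuous. It is also invariant under nonsingular diagonal congruence, so we may regard $h_k(P)$ as a function of $t$.

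For a set $B$ with complement $c$, the chain rule for KL divergence reads

$$g(P,\Sigma)=g(P_{BB},\Sigma_{B|c})+\big\|P_{BB}^{1/2}(\Sigma_{Bc}\Sigma_{cc}^{-1}+P_{BB}^{-1}P_{Bc})\Sigma_{cc}^{1/2}\big\|^2+g(P_{cc}-P_{cB}P_{BB}^{-1}P_{Bc},\Sigma_{cc}).\tag{8}$$

The conditional covariance $\Sigma_{B|c}=D_B+V_B(I-V_c^\top\Sigma_{cc}^{-1}V_c)V_B^\top$ lies in $\mathcal F_k$. Therefore $h_k(P)\ge h_k(P_{BB})$, with equality when $P=P_{BB}\oplus I$.

**Lemma C.1.** *Suppose $\Phi_B$ has rank $d$, and $\bar t_B>0$ is a strict local minimizer of $L_0$ on the face $B$. Assume that, uniformly for $t_B$ near $\bar t_B$:*

*(H1) $h_k(P_{BB})$ converges to a constant as $\gamma\to0$;*

*(H2) for some $\alpha>0$, we have $h_k(P)\ge h_k(P_{BB})+\alpha\|t_c\|_1/\gamma$ whenever $\gamma$ and $\|t_c\|_1/\gamma$ are small.*

*Then for small $\gamma$, $\mathcal L_k$ has local minima with active set $B$, globally optimal encoder, bounded energy, and $t\to(\bar t_B,0)$.*

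**Proof:** Minimize $L_\gamma+h_k$ over a small closed ball about $\bar t_B$ in the face. By (H1), the minimizers converge to $\bar t_B$ and are eventually interior. Nearby, the gradient of $L_\gamma$ is bounded uniformly in $\gamma$. So for small $\gamma$, (H2) shows that making $t_c$ nonzero increases $L_\gamma+h_k$. By (1), attaching an optimal encoder gives the required local minimum. ∎

In Theorem 4.2 we have $|B|=d$. Up to a constant, $L_0=\sum_{j\in B}(\|u_j\|^2/t_j+\log t_j)$ on this face, where $u_j$ are the rows of $\Phi_B^{-1}Y$. This has a strict minimum at $\bar t_j=\|u_j\|^2>0$. Put $P_0=\Phi_B^\top\Phi_B$. Then $h_k(P_{BB})=h_k(P_0+\gamma T_B^{-1})\to h_k(P_0)$, which is (H1).

### C.2. Optimal Factors Miss Every Other Atom

**Lemma C.2.** *Under (a) or (b), every minimizer $D+VV^\top$ of $g(P_0,\cdot)$ on $\mathcal F_k$ has $\mathrm{rank}\,V=k$, and $\Phi_B^{-1}\phi_j\notin\mathrm{range}\,V$ for all $j\notin B$.*

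**Proof:** (a) Since $k<d$, we have $D\ne0$. The nonzero spectrum of $DP_0$ is that of its entrywise positive principal submatrix on the support of $D$. By Perron's theorem, its largest eigenvalue is simple and has an eigenvector $y\ge0$. Lemma A.1(ii) places $y$ in $\mathcal V^\perp$.

If $\mathrm{rank}\,V<k$, then $R=0$. So $DP_0=I$ on $\mathcal V^\perp$, which has dimension at least two, contradicting simplicity. Finally, $y^\top P_0V=0$, whereas $y^\top P_0\Phi_B^{-1}\phi_j=y^\top\Phi_B^\top\phi_j>0$.

(b) In dimension $d$, the semialgebraic set $\mathcal F_k$ has dimension at most $\binom{d+1}2-\binom{d-k+1}2+d<\binom{d+1}2$. So $P_0^{-1}\notin\mathcal F_k$ for almost every $P_0$.

The function $P_0\mapsto\min_{\Sigma\in\mathcal F_k}(\mathrm{tr}[P_0\Sigma]-\log|\Sigma|)$ is concave, and every minimizer is a supergradient. Hence the minimizing $\Sigma$ is unique for almost every $P_0$. The map $\Phi_B\mapsto P_0$ is a submersion on invertible matrices, so both properties hold for almost every $\Phi_B$.

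For such $\Phi_B$, the matrix $R$ is nonzero and depends only on $\Phi_B$. Lemma A.1 gives $\mathrm{rank}\,V=k$ and $\mathrm{range}\,V\subseteq\ker R$. Almost every $\phi_j$ avoids the proper subspace $\Phi_B\ker R$. There are finitely many choices of $(B,j,k)$. ∎

### C.3. Combining Pieces

Suppose (H2) fails. Then there is a sequence with $\gamma\to0$ and $0\ne t_c/\gamma\to0$ along which $h_k(P)-h_k(P_{BB})=o(\|t_c\|_1/\gamma)$. Multiply each row and column $i\in B$ of $P$ by $\sqrt\gamma/w_i$. The rescaled matrix converges to $P_0\oplus I$ and satisfies

$$P_{BB}^{-1}P_{Bj}=\frac{w_j}{\sqrt\gamma}\big(\Phi_B^{-1}\phi_j+o(1)\big),\qquad j\notin B.$$

Optimal factors $(D,V)$ for the rescaled matrices are bounded, so we may assume they converge. The limit is optimal for $P_0\oplus I$, and by (8) its block $D_B+V_BV_B^\top$ is optimal for $P_0$. By Lemma C.2, the limiting $V_B$ has rank $k$. The subspaces $\mathrm{range}\,V_B$ therefore converge, and they stay a positive distance from each $\Phi_B^{-1}\phi_j$.

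Every column of $\Sigma_{Bc}\Sigma_{cc}^{-1}=V_BV_c^\top\Sigma_{cc}^{-1}$ lies in $\mathrm{range}\,V_B$. The middle term of (8) is thus at least a positive constant times $\|t_c\|_1/\gamma$, a contradiction. So Lemma C.1 applies.

Now let the data be $\nu$-separated, and let $i\in S_0\setminus B$. By general position, $\Phi_B^{-1}\phi_i$ has no zero entry. Each row of $\Phi_B^{-1}X$ is thus a nontrivial combination of the nonzero rows of $U_0$, with coefficients depending only on $\Phi$. For small $\nu$ its first nonzero term dominates, so the row is nonzero.

Finally, take $t_j=\sigma_j^2$ on $S_0$ and zero elsewhere. Then $L_\gamma=(d-r)\log\gamma+O(1)$, and $h_k(P)=h_k(\Phi_{S_0}^\top\Phi_{S_0}+\gamma T_{S_0}^{-1})=O(1)$. ∎

## D. Proof of Theorem 4.4

For $Z\in\mathbb R^{d\times n}$, the map $\Xi\mapsto\Xi Z$ on symmetric matrices has rank at most $\binom{d+1}2-\binom{d-n+1}2=N$. Under condition 1 of Definition 4.3, equation (2) therefore gives the following.

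$(\ast)$ *Every set of $N+1$ indices supports some $\delta\ne0$ with $\Xi Z=0$. Any $\delta\ne0$ with $\Xi Z=0$ and at most $N+1$ nonzero entries has $Q(\delta)<0$.*

### D.1. Almost Every Pair Is Nondegenerate

Condition 1 holds almost everywhere, because $N+1\le\binom{d+1}2$ and rank-one matrices span the symmetric matrices.

For condition 2, set $\gamma=0$, and fix a support $B$ and atoms $\Phi_B$ satisfying condition 1. By $(\ast)$, a positive semidefinite Hessian on $B$ forces $|B|\le N$ and makes $\delta\mapsto\Xi Z$ injective on $\mathbb R^B$.

The gradient of $\sum_j\delta_j(b_j-a_j)$ with respect to $Y$ is $2\Omega^{-1}\Xi Z$. So $(t_B,Y)\mapsto(b_j-a_j)_{j\in B}$ is a submersion on the open set where this injectivity holds. By Sard's theorem in its parametric form, for almost every $Y$ the zeros $t_B$ in this set are isolated, and hence countable.

At each zero, $b_j-a_j=\phi_j^\top\Omega^{-1}(YY^\top-\Omega)\Omega^{-1}\phi_j$. For $j\notin B$ this is a nonzero quadratic form in $\phi_j$, because $\mathrm{rank}\,Y<d$. Almost every $\phi_j$ avoids these countably many quadrics. Fubini's theorem, applied to the semialgebraic exceptional set, completes the argument.

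### D.2. At Most $N$ Atoms Are Active

We claim that for small $\gamma$ and $k\ge N$, every local minimum satisfies

$$|S|\le N\quad\text{and}\quad b_j\ne a_j\ \text{ for }j\notin S.\tag{9}$$

This suffices. By Lemma A.3, such a point is a local minimum of the full model. Conversely, (9) also applies to the full model, so its local minima have $\Sigma\in\mathcal F_k$ and remain local minima under that restriction.

Take a sequence of counterexamples with $\gamma\to0$, and let $\lambda=\lambda_{\min}[\Omega]$ before normalization. We pass to subsequences freely.

- If $\lambda\to0$, then Lemma A.5(i) says that $\Pi Y/\sqrt\lambda$ is bounded, so $\Pi Y=0$. Part (iii) then gives (9).
- If $\lambda$ is bounded below, then part (iv) gives $J=\emptyset$.
- If $\lambda\to\infty$, then part (iii) gives $S=\emptyset$, so $\lambda=\gamma$, a contradiction.

We may thus assume, without normalizing, that $t\to\bar t$ is finite and $\Phi\,\mathrm{diag}[\bar t]\Phi^\top\succ0$. Let $B\subseteq S$ be the support of $\bar t$. Since $\Sigma=\Sigma_{SS}\oplus I$, we may choose factorizations with $V_j=0$ and $D_j=1$ off $S$.

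*Step 1: at most $N$ indices have $D_j\le\frac12$.* Otherwise $(\ast)$ contradicts (4).

*Step 2: $\eta_j\le D_j$ for every $j$.* This is trivial if $R=0$, so assume $\mathrm{rank}\,V=k$. Let $p_i$ be the eigenvalues of $DP$ on $\mathcal V^\perp$, with $P$-orthonormal eigenvectors $y_i$.

If some $p_i<\frac12$, then Lemma A.1(ii) gives $k+1$ eigenvalues of $DP$ below $\frac12$. These are also eigenvalues of $D^{1/2}PD^{1/2}\succeq D$. So $k+1>N$ of the $D_j$ are below $\frac12$, contradicting Step 1. Thus all $p_i\ge\frac12$, and

$$-\Delta=\textstyle\sum_i(1-p_i)y_iy_i^\top\preceq\sum_ip_iy_iy_i^\top\preceq D.$$

*Step 3: $b_j-a_j\to0$ on $S$.* For $j\in B$, Step 2 gives $0\le t_j(b_j-a_j)\le D_j\to0$. For $j\in S\setminus B$, apply (3) and (4) with $\delta=e_j$ to obtain

$$2a_jb_j-a_j^2\ \ge\ \frac{(1-D_j)\eta_j}{t_j^2}\ \ge\ \frac{b_j-a_j}{t_j+\gamma}\ \ge\ 0.$$

The left side is bounded and $t_j+\gamma\to0$, so again $b_j-a_j\to0$.

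The gradient of $L_0$ at $\bar t$ therefore vanishes on $S$. Its Hessian on $B$ is positive semidefinite by (4), since $D_j\to0$ there. Nondegeneracy now gives $S=B$, and $b_j\ne a_j$ off $B$ for small $\gamma$. Step 1 gives $|B|\le N$. This proves (9). ∎

## E. Proof of Theorem 4.5

Put $m=\max\{d,k+1\}$, so that $d\le m\le N$.

### E.1. A Local Minimum with $m$ Active Atoms

**Lemma E.1.** *There are $\Phi_B\in\mathbb R^{d\times m}$ of rank $d$ and $Y\in\mathbb R^{d\times n}$ such that $L_0$ has zero gradient and positive definite Hessian at $t_B=\mathbf 1$.*

**Proof:** Let $q=d-n+1\ge2$, and split $\mathbb R^d=\mathbb R^q\oplus\mathbb R^{n-1}$. The outer products of the vectors $(e_i,z)$, with $i\le q$ and $z\in\mathbb R^{n-1}$, span the $N$-dimensional space of symmetric matrices

$$\Xi=\begin{pmatrix}\Lambda&F\\F^\top&M\end{pmatrix},\qquad\Lambda\text{ diagonal}.\tag{10}$$

Choose $m$ such vectors that span $\mathbb R^d$ and have independent outer products. Multiply them by the inverse lower Cholesky factor of the sum of these outer products. The resulting atoms have the form $(\alpha_je_{i(j)},z_j)$ with $\alpha_j\ne0$, and satisfy $\Phi_B\Phi_B^\top=I$.

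For small $\epsilon\ge0$, choose $Y$ so that $YY^\top$ equals

$$C_\epsilon=\big(1-\epsilon\tfrac{n-1}q\big)\mathbf 1\mathbf 1^\top\oplus(1+\epsilon)I_{n-1}.$$

This matrix has rank $n$ and trace $d$. Stationarity at $t_B=\mathbf 1$ means that the traceless matrix $K_\epsilon=\Phi_B^\top(C_\epsilon-I)\Phi_B$ has zero diagonal.

The entry $(K_0)_{jl}$ equals $\alpha_j\alpha_l$ if $i(j)\ne i(l)$, and zero otherwise. So $K_0$ has zero diagonal, and its nonzero entries form a connected graph. An infinitesimal rotation in coordinates $j,l$ changes its diagonal by $\pm2(K_0)_{jl}(e_j-e_l)$, and these vectors span all zero-sum vectors. The implicit function theorem gives a smooth family of orthogonal matrices $O_\epsilon$, with $O_0=I$, such that $O_\epsilon^\top K_\epsilon O_\epsilon$ has zero diagonal. Replacing $\Phi_B$ by $\Phi_BO_\epsilon$ keeps $\Omega=I$ and makes $t_B=\mathbf 1$ stationary.

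The Hessian is $Q_\epsilon(\delta)=\mathcal B_\epsilon(\Xi,\Xi)$, where $\Xi$ is formed from the rotated atoms and

$$\mathcal B_\epsilon(\Xi,\Xi')=\mathrm{tr}[(\Xi C_\epsilon+C_\epsilon\Xi-\Xi)\Xi'].$$

For $\Xi$ as in (10), we compute $\mathcal B_0(\Xi,\Xi)=\|\Lambda\|^2+2\|F^\top\mathbf 1\|^2+\|M\|^2\ge0$. When this vanishes, $\Xi C_0+C_0\Xi=\Xi$. Then $\mathcal B_0(\Xi,\cdot)=0$, so rotating the atoms has no first-order effect, while $\mathcal B_\epsilon(\Xi,\Xi)=2\epsilon\|F\|^2$. Moreover $F\ne0$ if $\delta\ne0$, by independence of the outer products.

Hence $Q_\epsilon=Q_0+\epsilon Q_1+O(\epsilon^2)$, where $Q_0\succeq0$ and $Q_1$ is positive definite on $\ker Q_0$. It follows that $Q_\epsilon\succ0$ for small $\epsilon>0$. ∎

Append $\kappa-m$ further atoms, including a top eigenvector $\phi_*$ of $C_\epsilon$. Its eigenvalue exceeds one, so $b_*>a_*$.

Choose $v$ orthogonal to no atom, and flip signs so that $v^\top\phi_j>0$ for all $j$. Apply $I+\beta vv^\top$ to all atoms and to $Y$. This changes $L_0$ only by a constant, and for large $\beta$ it makes all inner products between atoms positive.

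Positivity, the existence of a minimum $\bar t_B>0$ on the face $B$ with positive definite Hessian, and the inequality $b_*>a_*$ there all persist under small perturbations of $(\Phi,X)$. This defines our open set.

### E.2. Rank $k$ Cannot Leave This Minimum

If $k<d$, then $m=d$, and (H1) and (H2) were verified in Appendix C. Otherwise $m=k+1$, so $h_k(P_{BB})=0$ and (H1) holds.

For (H2) we use the following theorem (Hopf, 1963; Eveson & Nussbaum, 1995). If $M$ is entrywise positive with Perron eigenvalue $p_1$, then every other eigenvalue $p$ satisfies

$$\frac{|p|}{p_1}\le\frac{\sqrt\Theta-1}{\sqrt\Theta+1},\qquad\Theta=\Theta(M)=\max_{i,i',l,l'}\frac{M_{il}M_{i'l'}}{M_{il'}M_{i'l}}.$$

Let $j\notin B$ have the largest $t_j$, and assume $0<t_j\le\gamma\le1$. Put $B'=B\cup\{j\}$. By (8),

$$h_k(P)\ge h_k(P'),\qquad P'=\Phi_{B'}^\top\Phi_{B'}+\gamma T_{B'}^{-1}.$$

All entries of $P'$ lie between positive constants, except that $1\le P'_{jj}\le2\gamma/t_j$. This entry appears twice in a numerator of $\Theta$ only when the ratio equals one. Thus $\Theta(P')=O(\gamma/t_j)$.

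Take an optimal $\Sigma=D+VV^\top$ for $P'$. Since $P'$ has size $k+2$, we have $\dim\mathcal V^\perp\ge2$. By Lemma A.1(ii), the two largest eigenvalues $p_1\ge p_2$ of $DP'$ are also eigenvalues of $\Sigma P'$, and so are positive.

Apply Hopf's theorem to the principal submatrix of $DP'$ on the support of $D$. Row scaling does not change $\Theta$, so

$$\rho:=\frac{p_1-p_2}{p_1+p_2}\ge\Theta(P')^{-1/2}.$$

The gap is the sum of $\psi(p)=p-1-\log p\ge0$ over the eigenvalues of $\Sigma P'$. Therefore

$$h_k(P')\ge\psi(p_1)+\psi(p_2)=2\psi\big(\tfrac{p_1+p_2}2\big)-\log(1-\rho^2)\ge\rho^2\ge\frac1{\Theta(P')}.$$

Since $t_j\ge\|t_c\|_1/\kappa$, this proves (H2).

Lemma C.1 now supplies local minima of $\mathcal L_k$ with $t\to(\bar t_B,0)$. For small $\gamma$ they have $\partial L_\gamma/\partial t_*=a_*-b_*<0$. Their decoders therefore occur at no local minimum of the full model. ∎
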